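# Projecting onto a Capped Semidefinite Cone: What Replaces the Cubic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Zagdoun showed that projecting onto a capped rotated second-order cone reduces to one cubic equation. We ask how large an equation is needed for its matrix analogue, the set of positive semidefinite matrices of order $n+m$ whose trailing $m\times m$ block is bounded by the identity. This set arises in perspective relaxations of low-rank problems. Radicals suffice only when $n=m=1$. In general, even if arbitrarily many radicals and polynomial equations may be used, the required degree is $2^{\Theta(n^2)}$ for $m=n$, $2^{n+O(\log n)}$ for fixed $m$, and $2^{\Theta(m)}$ for fixed $n$. In particular, no formula built from eigendecompositions of polynomial order exists, even when one of the two blocks is a scalar. We also show that a restarted accelerated method approximates the projection at an explicit linear rate that depends only on the norm of the input.

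## 1 Introduction

A projected first-order method is practical only if its projection step is cheap. For the perspective relaxation of problems with indicator variables [1], the relevant set is the capped rotated second-order cone (RSOC). Goldberg and Zagdoun [2] expressed the projection onto it through a root of a cubic, and used their formula inside FISTA.

They also point to the matrix perspective of Bertsimas, Cory-Wright and Pauphilet [3], in which sparsity is replaced by low rank. The indicator variable becomes an orthogonal projector $Z$, relaxed to $0\preceq Z\preceq I$, and the capped RSOC becomes

$$
\mathcal P_{n,m}=\left\{W=\begin{pmatrix}Y&X^T\\X&Z\end{pmatrix}\succeq0\;\middle|\;Y\in\mathbb S^n,\ Z\in\mathbb S^m,\ Z\preceq I\right\}.
$$

Does the closed form survive, if eigendecompositions are allowed? There is reason to expect so. Without the cap, one eigendecomposition gives the projection. With the cap, a linear function can be optimized using a Schur complement and one eigendecomposition.

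Formulas are known for several intersections of cones with balls and spheres [4], and projections onto spectral matrix cones reduce to problems in the eigenvalues [5]. See [6] for a survey of matrix nearness problems. On the negative side, Galois theory has been used to exclude formulas in geometric optimization [7] and in graph drawing [8], the latter also in a model with roots of bounded degree. Duff [9] studies the corresponding invariant, the Galois width, and raises the problem of determining it for nearest-point problems.

The closest quantitative result is due to Nie, Ranestad and Sturmfels [10]. It follows from their work that generic semidefinite programs of order $N$ can have algebraic degree $2^{\Theta(N^2)}$. Such programs have $\Theta(N^4)$ generic coefficients, however, whereas $\mathcal P_{n,m}$ has no parameters and the input has only $O(N^2)$ entries.

Our main contribution is to show that a single cap already produces this order of complexity. After the definitions, Section 2 states and proves the lower and upper bounds. Section 3 treats approximate projection.

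### 1.1 Definitions

Let $[k]=\{1,\dots,k\}$ and $N=n+m$. The space $\mathbb S^N$ of real symmetric matrices carries the trace inner product and the Frobenius norm. For $n=m=1$, the substitution $x=\sqrt2X$ identifies $\mathcal P_{1,1}$ isometrically with the capped RSOC $\{x^2\le2yz,\ y\ge0,\ 0\le z\le1\}$.

We write $A_+$ for the projection of $A$ onto the semidefinite cone. The function $\psi(A)=\frac12\|A_+\|^2$ is convex, with gradient $A_+$.

Let $\mathbb K_w$ be the smallest subfield of $\mathbb C$ that is closed under taking radicals and roots of nonzero polynomials of degree at most $w$. Define

$$
w(n,m)=\min\{w\ge1\mid\text{every rational }\hat W\text{ has a projection onto }\mathcal P_{n,m}\text{ with entries in }\mathbb K_w\}.
$$

Thus $w(n,m)=1$ means that radicals suffice. No finite procedure using rational constants, arithmetic, comparisons, radicals and eigendecompositions of order less than $w(n,m)$ can compute the projection when $w(n,m)>1$.

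Semialgebraic functions are always defined over $\mathbb Q$. We use two standard facts.

* *Hilbert's irreducibility theorem* [11, Chapter 3]. If $f(t,z)$ is irreducible over $\mathbb Q(t_1,\dots,t_k)$, then the rational $t$ at which $f$ remains irreducible, with the same degree and Galois group, are dense in $\mathbb R^k$.
* *Convergence of minima* [12, Chapter 7]. Suppose that finite convex functions converge pointwise to a function with bounded sublevel sets on a closed convex set. Then their minima over that set converge to its minimum. Their minimizers converge if the limit has a unique minimizer.

## 2 Projecting onto the Capped Semidefinite Cone

### 2.1 The Degree Needed for a Closed Form

The table collects the recurring notation.

| Symbol | Meaning |
|---|---|
| $\hat W$ | Matrix to be projected, with blocks $\hat Y,\hat X,\hat Z$ |
| $J$ | Last $m$ columns of $I_N$, so that $Z=J^TWJ$ |
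| $\Lambda,\ \theta$ | Multiplier of the cap and dual objective |
| $\mathfrak S_d,\ \mathfrak A_d$ | Symmetric and alternating groups |
| $\mathbb F_d$ | Algebraic numbers whose minimal polynomial over $\mathbb Q$ has a Galois group with no subquotient $\mathfrak A_d$ (for $d\ge5$) |

**Theorem 1.** *We have $w(n,m)=1$ if and only if $n=m=1$. There is an absolute constant $c>0$ such that, in all other cases and with $M=\max(n,m)$,*

$$
\max\left\{\binom{M}{\lfloor M/2\rfloor},\ 2^{c\min(n,m)^2}\right\}\le w(n,m)\le\min\left\{3^{nm+N},\ 2^NN^{m(m+1)}\right\}.
$$

*Consequently,*

$$
w(n,m)=\begin{cases}2^{\Theta(n^2)},&m=\Theta(n),\\ 2^{n+O(\log n)},&m\text{ fixed},\\ 2^{\Theta(m)},&n\text{ fixed}.\end{cases}
$$

For the lower bounds, we show that membership in $\mathbb F_d$ is preserved under semialgebraic limits. We then degenerate the projection to problems whose Galois groups can be determined.

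### 2.2 Key Lemmas and Technical Results

The first lemma is the usual dual description of semidefinite least squares; compare [13]. We allow a rotated cap of arbitrary height.

**Lemma 2.** *Let $E\in\mathbb R^{N\times m}$ satisfy $E^TE=I$, and let $u>0$. The function*

$$
\theta(\Lambda)=\psi(\hat W-E\Lambda E^T)+u\operatorname{tr}\Lambda
$$

*has a unique minimizer over $\Lambda\succeq0$. With $W=(\hat W-E\Lambda E^T)_+$, it is characterized by*

$$
E^TWE\preceq uI,\qquad(uI-E^TWE)\Lambda=0. \tag{1}
$$

*This $W$ is the projection of $\hat W$ onto $\{W\succeq0\mid E^TWE\preceq uI\}$, and*

$$
u\Lambda=E^TW(\hat W-W)E. \tag{2}
$$

*If $\hat W,E,u$ are rational, then $\min\theta$ and the entries of $\Lambda$ lie in $\mathbb K_{w(n,m)}$.*

*Proof.* A minimizer exists because $\theta(\Lambda)\ge u\operatorname{tr}\Lambda$. Since $\nabla\theta=uI-E^TWE$, the optimality conditions are (1).

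The matrix $S=W-\hat W+E\Lambda E^T$ satisfies $S\succeq0$ and $WS=0$. Hence $\hat W-W=E\Lambda E^T-S$ is normal to the feasible set at $W$, so $W$ is the projection. Multiplying this equality by $E^TW$ on the left and $E$ on the right gives (2), and therefore uniqueness.

For rational data, a product of rational Householder reflections maps $E$ to $J$. Dividing by $u$ then gives a rational instance of projection onto $\mathcal P_{n,m}$. The last claim follows from (2) and $\min\theta=\frac12\|W\|^2+u\operatorname{tr}\Lambda$. ∎

The next lemma gives the upper bounds.

**Lemma 3.** *For rational $\hat W$, every entry of the projection onto $\mathcal P_{n,m}$ has degree at most $\Delta=\min\{3^{nm+N},2^NN^{m(m+1)}\}$ over $\mathbb Q$.*

*Proof.* Let $\mathcal V$ consist of the pairs $(\hat W,W)$ of complex symmetric matrices for which $\Lambda:=J^TW(\hat W-W)J$ satisfies

$$
\Lambda=\Lambda^T,\qquad W(\hat W-W-J\Lambda J^T)=0,\qquad(I-Z)\Lambda=0. \tag{3}
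$$

By Lemma 2, $\mathcal V$ contains the graph of the projection.

Partition the space of matrices $W$ into finitely many smooth pieces on which the ranks of $W$ and $I-Z$ are constant. A tangent vector to a piece satisfies $\dot W=KW+WK^T$ and $\dot Z=K'(I-Z)+(I-Z)K'^T$ for some $K,K'$. By (3), $\operatorname{tr}((\hat W-W)\dot W)=0$. Thus $\dim\mathcal V\le N(N+1)/2$, as in the theory of the Euclidean distance degree [14].

Suppose first that the upper triangular entries of $\hat W$ are real and algebraically independent. Then (3) has finitely many solutions. We count the conjugates of the projection over $\mathbb Q(\hat W)$ in two ways.

*First count.* By (3), $W$ commutes with $\hat W-J\Lambda J^T$, and $Z$ commutes with $\Lambda$. Comparing diagonal blocks gives

$$
Y\hat Y-\hat YY=\hat X^TX-X^T\hat X,\qquad Z\hat Z-\hat ZZ=\hat XX^T-X\hat X^T.
$$

Since $\hat Y$ and $\hat Z$ have simple spectra, these equations confine $W$ to a linear space of dimension at most $nm+n+m$. The equations (3) have degree at most three in $W$. Bézout's inequality gives at most $3^{nm+N}$ solutions.

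*Second count.* Let $k$ be the rank of the projection, and write $A=\hat W-J\Lambda J^T$. Take as unknowns a symmetric $\Lambda$ and monic polynomials $\chi_+,\chi_-$ of degrees $k,N-k$. Write their resultant as $\varrho=f_+\chi_++f_-\chi_-$, with the usual cofactors, and impose

$$
\chi_+(z)\chi_-(z)=\det(zI-A),\qquad\bigl(\varrho I-J^TA\,(f_-\chi_-)(A)\,J\bigr)\Lambda=0. \tag{4}
$$

If $\varrho\ne0$, then $(f_-\chi_-)(A)/\varrho$ is idempotent, and $W=A\,(f_-\chi_-)(A)/\varrho$ solves (3) with this same $\Lambda$. So (4) has finitely many solutions with $\varrho\neq0$. The projection arises from the one in which $\chi_+$ carries the positive eigenvalues of $A$.

The first part of (4) defines a variety of dimension $m(m+1)/2$. Our solutions therefore remain isolated when the second part is replaced by $m(m+1)/2$ general linear combinations of its entries.

Now express $\chi_\pm$ through their roots. The first part has equations of degrees $1,\dots,N$, and the second has degree at most $k(N-k)+2\le N^2$. Passing to the roots is a finite flat covering of degree $k!(N-k)!$, so each solution contributes at least that much to the Bézout count. There are thus at most $\binom NkN^{m(m+1)}$ solutions.

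*Specialization.* An entry $\phi(\hat W)$ of the projection is continuous and semialgebraic, so it is annihilated by a nonzero polynomial in $\mathbb Q[\hat W,z]$. At algebraically independent inputs, only irreducible factors of degree at most $\Delta$ in $z$ can vanish. Such inputs are dense, so the product of these factors annihilates $\phi$ everywhere.

Given a rational $\hat W$, choose a rational line $\hat W+tV$ on which no factor vanishes identically. One factor annihilates $\phi$ along a sequence of nonzero $t\to0$. Divide it by the largest possible power of $t$ and pass to the limit. ∎

We now turn to the tools for the lower bounds.

**Lemma 4.** *Let $d\ge5$.*

*(a) The set $\mathbb F_d$ is a field containing $\mathbb K_{d-1}$.*

*(b) Let $\phi:(0,\epsilon)\to\mathbb R$ be semialgebraic, with $\phi(t)\in\mathbb F_d$ for all rational $t$. If $\phi$ has a finite limit at $0$, then that limit lies in $\mathbb F_d$.*

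*Proof.* Call a finite group *small* if it has no subquotient $\mathfrak A_d$. Since $\mathfrak A_d$ is simple, small groups are closed under subgroups, quotients and extensions. Solvable groups and $\mathfrak S_{d-1}$ are small.

(a) Closure under products and subquotients shows that $\mathbb F_d$ is a field. Let $L/\mathbb Q$ be Galois with small group, and let $f\in L[z]$ have the form $z^j-a$ or have degree less than $d$. The splitting field over $L$ of all conjugates of $f$ is Galois over $\mathbb Q$. Its group over $L$ embeds in a product of small groups, so its group over $\mathbb Q$ is small.

(b) After decreasing $\epsilon$, we have $f(t,\phi(t))=0$ for an irreducible $f\in\mathbb Q[t,z]$. Let $G$ be its Galois group over $\mathbb Q(t)$. By Hilbert's theorem, $G$ is also the group of the minimal polynomial of $\phi(t)$ for some rational $t\in(0,\epsilon)$. Hence $G$ is small.

In the splitting field of $f$, choose a valuation ring above $t=0$. Its residue field is Galois over $\mathbb Q$. The group is a quotient of the decomposition subgroup of $G$, and is therefore small. Since $t\nmid f$, Gauss's lemma factors $f$ into primitive linear factors over this ring. So the nonzero polynomial $f(0,z)$ splits in the residue field, and the limit is one of its roots. ∎

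Large Galois groups will come from intersecting a hypersurface with a line. Let $F\in\mathbb Q[v_1,\dots,v_k]$, $k\ge2$, have degree $d$ and be irreducible over $\mathbb C$. Call a rational line $v+\tau v'$ *uniform* if $F(v+\tau v')\in\mathbb Q[\tau]$ has degree $d$ and Galois group $\mathfrak S_d$.

**Lemma 5.** *(a) Uniform lines are dense among real lines.*

*(b) If $k=2$, then for all but finitely many rational directions, uniform lines are dense among the real lines with that direction.*

*Proof.* By the uniform position theorem [15, Chapter III, §1], applied to a general plane section, the intersection with a general line has monodromy group $\mathfrak S_d$. By a theorem of Pirola and Schlesinger [16], the projection of an irreducible plane curve of degree $d$, with arbitrary singularities, from a point outside it has monodromy group $\mathfrak S_d$ for all but finitely many points. We apply the latter to points at infinity. In both cases the Galois group over the rational function field in the parameters is $\mathfrak S_d$, and Hilbert's theorem applies. ∎

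The following lemma treats the case in which one block is a scalar.

**Lemma 6.** *For $M\ge4$, both $w(M,1)$ and $w(1,M)$ are at least $\binom M{\lfloor M/2\rfloor}$. Moreover, $w(1,2)\ge6$.*

*Proof.* Let $M\ge2$ and $k=\lfloor M/2\rfloor$. Choose a rational nonsingular diagonal $D\in\mathbb S^M$ with $k$ positive entries, and a rational unit vector $e$ with nonzero entries and $e_1^2\ne e_2^2$. We require that

$$
\varphi(z)=\sum_i\frac{e_i^2}{z-D_{ii}}
$$

have degree $M$ and only simple branch points, so that its monodromy group is $\mathfrak S_M$. This holds for a general rational function of degree $M$ vanishing at infinity, and is unaffected by scaling $e$. Hence such a choice exists.

Consider the convex functions

$$
h_1(\lambda)=\psi(D-\lambda ee^T),\qquad h_2(\lambda)=\operatorname{tr}(D+ee^T/\lambda)_+,\qquad\lambda>0.
$$

Let $h$ be either one. Let $U$ be an open interval on which the corresponding matrix is nonsingular with $k$ positive eigenvalues. Its eigenvalues $z_i(\lambda)$ solve $\varphi(z)=-1/\lambda$ or $\varphi(z)=\lambda$, respectively. On $U$, the derivative $h'$ is a sum of $k$ of the functions $\eta_i$, where $\eta_i=z_iz_i'$ for $h_1$ and $\eta_i=z_i'$ for $h_2$.

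The $\binom Mk$ sums of this kind are distinct. Otherwise, applying a transposition to an equality between two sums gives $\eta_i=\eta_j$ for some $i\ne j$, and then for all $i,j$. This is impossible: for $h_1$ we have $\eta_i\to-D_{ii}e_i^2$ as $\lambda\to0$, and for $h_2$ we have $\lambda^2\eta_i\to-e_i^2$ as $\lambda\to\infty$.

The sums are permuted transitively by the monodromy, and their symmetric functions lie in $\mathbb Q(\lambda)$. Therefore the graph of $h'$ on $U$ lies on a plane curve that is defined over $\mathbb Q$, irreducible over $\mathbb C$, and of degree $d\ge\binom Mk$.

For $h_2$ and $M=2$, this curve is birationally parametrized by $(\varphi(z),1/\varphi'(z))$. A general combination of these two coordinates has four simple poles and a double pole at infinity, so $d=6$. Thus $d\ge6$ in all the cases of the statement.

Choose positive rationals $\sigma,\bar\sigma$ with $\sigma^2+\bar\sigma^2=1$ such that, for $\beta=\sigma^{-4}-1$, the slope $-\beta$ is not exceptional in Lemma 5(b). Since $h'(\lambda)+\beta\lambda$ is strictly increasing, that lemma gives a rational $\alpha$ and a point $\lambda^*\in U$ with

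$$
h'(\lambda^*)+\beta\lambda^*+\alpha=0,\qquad\lambda^*\notin\mathbb F_d. \tag{5}
$$

*Suppose that $w(M,1)<d$, with $h=h_1$.* Apply Lemma 2 with

$$
E=\begin{pmatrix}\sigma e\\ \bar\sigma\end{pmatrix},\qquad\hat W=\operatorname{diag}(D,1/t),\qquad u=\bar\sigma^2/t+\sigma^2\alpha,
$$

and put $\lambda=\sigma^2\Lambda$. As $t\downarrow0$, one eigenvalue of $\hat W-\Lambda EE^T$ tends to $+\infty$, and the others tend to those of $D-\lambda ee^T$. Using $\psi(A)=\frac12\|A\|^2-\psi(-A)$, we obtain

$$
\theta(\Lambda)-\frac1{2t^2}\longrightarrow h_1(\lambda)+\frac\beta2\lambda^2+\alpha\lambda.
$$

The minimizing $\lambda$ thus tends to $\lambda^*$. Lemmas 2 and 4 give $\lambda^*\in\mathbb F_d$, contradicting (5).

*Suppose that $w(1,M)<d$, with $h=h_2$.* Write the blocks of $W\in\mathcal P_{1,M}$ as $(y,x,Z)$. For $\lambda>0$ we have $2e^Tx-\lambda y\le e^TZe/\lambda$, with equality at $x=Ze/\lambda$ and $y=e^TZe/\lambda^2$. Hence

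$$
h_2(\lambda)=\max_{W\in\mathcal P_{1,M}}\ \langle D,Z\rangle+2e^Tx-\lambda y .
$$

At $\lambda^*$, the maximizer has $y^*=-h_2'(\lambda^*)=\beta\lambda^*+\alpha$. By the first-order optimality condition, it also maximizes

$$
q(W)=\langle D,Z\rangle+2e^Tx-\frac{(y-\alpha)^2}{2\beta}.
$$

Now maximize $q(W)-(2t^2\|x\|^2+t^4\|Z\|^2)/(2\beta)$. The substitution $(y,x,Z)\mapsto(y/t^2,x/t,Z)$ preserves $\mathcal P_{1,M}$. For rational $t>0$, it turns this problem into the projection of a rational matrix. The solution is $O(t^2)$-optimal for $q$, which is strongly concave in $y$, so its $y$-entry tends to $y^*$. Lemma 4 gives $y^*\in\mathbb F_d$, again contradicting (5). ∎

For the quadratic exponent, we must impose a quadratic number of linear equations while enlarging the matrices only by a constant factor. The next lemma imposes a $p\times q$ block of equations at a cost of $p+q$ rows.

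**Lemma 7.** *Let $A_i\in\mathbb Q^{p_i\times m}$, $B_i\in\mathbb Q^{q_i\times m}$ and $C_i\in\mathbb Q^{p_i\times q_i}$ for $i\in[k]$, and put $n=7m+\sum_i(p_i+q_i)$. Suppose that $d\ge5$ and $w(n,m)<d$. If*

$$
\min\{\operatorname{tr}H\mid H\succeq0,\ A_iHB_i^T=C_i,\ i\in[k]\} \tag{6}
$$

*is feasible, then its optimal value lies in $\mathbb F_d$.*

*Proof.* For nonsingular diagonal $D$, the Daleckii–Krein formula [17, Theorem V.3.3] gives

$$
\psi(D+V)=\psi(D)+\langle D_+,V\rangle+\frac12\sum_{a,b}\frac{(D_{aa})_++(D_{bb})_+}{|D_{aa}|+|D_{bb}|}V_{ab}^2+o(\|V\|^2). \tag{7}
$$

We assign each constraint a pair of opposite eigenvalues of $D$. Different constraints receive widely separated scales, so that they decouple in (7).

Fix a small rational $t>0$. Put $\gamma=t^{2k+1}$, $I_+=\{-1\}\cup[k]$ and $I_-=\{0\}\cup[k]$. Choose rational $4m\times m$ matrices $A_{-1}$ and $B_0$ with

$$
A_{-1}^TA_{-1}=I-\sum_{i\in[k]}t^{2i+2}A_i^TA_i,
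$$

$$
B_0^TB_0=I-\sum_{i\in I_+}\gamma^2t^{-2i}A_i^TA_i-\sum_{j\in[k]}t^{2j}B_j^TB_j .
$$

The right-hand sides are polynomial in $t$ and tend to $I$. The factors exist by rational $LDL^T$ factorization and the four-square theorem.

Define a diagonal $D$ and a matrix $E$, both with $N$ rows, as follows.

| Block | Diagonal block of $D$ | Row block of $E$ |
|---|---|---|
| $i^+$, for $i\in I_+$ | $t^{4i}I$ | $\gamma t^{-i}A_i$ |
| $j^-$, for $j\in I_-$ | $-t^{4j}I$ | $t^jB_j$ |

The choices of $B_0$ and $A_{-1}$ give $E^TE=I$ and $E^TD_+E=t^{4k}I$.

Let $\Xi$ be the symmetric matrix with $C_i$ in block $(i^+,i^-)$ and $C_i^T$ in block $(i^-,i^+)$ for $i\in[k]$, and zeros elsewhere. For rational $\beta,\delta>0$, apply Lemma 2 with

$$
\hat W=D+\delta\gamma\,\Xi,\qquad u=t^{4k}+\delta\gamma^2\beta .
$$

Expand $\theta(\delta H)$ by (7). The terms of order $\delta$ cancel, and as $\delta\downarrow0$,

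$$
\frac{\theta(\delta H)-\psi(D)}{\delta^2\gamma^2}\longrightarrow g_\beta(H)+r_t(H),
$$

where

$$
g_\beta(H)=\frac12\sum_{i\in[k]}\|A_iHB_i^T-C_i\|^2+\beta\operatorname{tr}H,
$$

$$
r_t(H)=\frac12\sum_{i,i'\in I_+}\gamma^2t^{-2i-2i'}\|A_iHA_{i'}^T\|^2+\sum_{\substack{i\in I_+,\ j\in I_-\\i\ne j}}\frac{\|A_iHB_j^T\|^2}{t^{2(i-j)}+t^{2(j-i)}} .
$$

We now apply Lemma 4(b) three times. All minima are over $H\succeq0$.

First let $\delta\downarrow0$. By Lemma 2 and convergence of minima, $\min(g_\beta+r_t)\in\mathbb F_d$.

Next, $r_t$ depends on $A_{-1}$ and $B_0$ only through $A_{-1}^TA_{-1}$ and $B_0^TB_0$. Thus $\min(g_\beta+r_t)$ is a semialgebraic function of $t$. Every scalar weight in $r_t$ is at most $t^2$, so letting $t\downarrow0$ gives $\min g_\beta\in\mathbb F_d$.

Finally, $\beta^{-1}\min g_\beta$ is at most the value of (6). Its minimizers therefore have bounded trace, and their residuals vanish as $\beta\downarrow0$. Hence it converges to the value of (6). ∎

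Generic constraints cannot be written with few blocks. The last lemma shows that five Kronecker terms nevertheless suffice to retain the full degree of a determinantal variety. This is one of the degrees that occur for generic programs in [10].

**Lemma 8.** *Let $s\ge1$, $p=16s$, $a=7s$ and $b=18s+1$. There are an integer $d\ge2^{2s^2+5s}$ and matrices $A_l\in\mathbb Q^{a\times p}$, $B_l\in\mathbb Q^{b\times p}$ and $C_0,C_1\in\mathbb Q^{a\times b}$ such that*

$$
\min\Bigl\{\operatorname{tr}G\;\Big|\;G\succeq0,\ \sum_{l=1}^5A_lGB_l^T=C_0+(\operatorname{tr}G)\,C_1\Bigr\} \tag{8}
$$

*is feasible and has optimal value outside $\mathbb F_d$.*

*Proof.* Let $\mathcal D_j$ be the variety of complex symmetric $p\times p$ matrices of rank at most $j$. It is irreducible, of dimension $j(2p-j+1)/2$. Put $\mathcal D=\mathcal D_{14s}$, so that $\dim\mathcal D=ab$. By [18], its degree is

$$
d=\prod_{i=0}^{2s-1}\frac{\binom{p+i}{2s-i}}{\binom{2i+1}{i}}\ge\prod_{i=0}^{2s-1}\frac{8^{2s-i}}{4^i}=2^{2s^2+5s}.
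$$

*A finite map.* We claim that for general $A_l,B_l$, the map $\mathcal A(G)=\sum_lA_lGB_l^T$ vanishes at no nonzero point of $\mathcal D$.

Fix $G$ of rank $j$, with $1\le j\le14s$, and write $G=UU^T$ with $U$ of full column rank. Then $\mathcal A(G)=PQ^T$, where

$$
P=(A_1U,\dots,A_5U),\qquad Q=(B_1U,\dots,B_5U).
$$

The map from the coefficients to $(P,Q)$ is linear and onto. The pairs with $PQ^T=0$ and $\operatorname{rank}P=\rho$ have codimension

$$
\nu=(a-\rho)(5j-\rho)+b\rho .
$$

If $5j-\rho\ge b$, then $\nu\ge ab\ge\dim\mathcal D_j$. Otherwise $\nu\ge a(5j-\rho)$ and $\nu\ge a\rho$, so

$$
\nu\ge5aj/2\ge pj\ge\dim\mathcal D_j .
$$

Since $G$ matters only up to scaling, it contributes $\dim\mathcal D_j-1$ parameters. The bad coefficients therefore lie in a proper algebraic set, proving the claim.

Fix good rational coefficients. Then $\mathcal A:\mathcal D\to\mathbb C^{a\times b}$ is a linear projection without base points. It is therefore finite, of degree $d$.

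*An optimality certificate.* Real semidefinite matrices of rank $14s$ are Zariski dense in $\mathcal D$. Choose one, $G_0$, at which $\mathcal A|_{\mathcal D}$ is a local diffeomorphism. Let $S_0$ be the orthogonal projector onto $\ker G_0$.

For real $G\in\mathcal D$ near $G_0$ and $S\in\mathbb S^p$ near $S_0$, there is a unique $y\in\mathbb R^{a\times b}$ such that $S'=S-\mathcal A^*(y)$ is normal to $\mathcal D$ at $G$. Normality means that $S'G=0$. The multiplier $y$ is continuous and vanishes at $(G_0,S_0)$. The matrix $S'$ has rank at most $2s$ and has $2s$ eigenvalues near $1$. So in small enough neighborhoods,

$$
G\succeq0,\qquad S'\succeq0,\qquad\|y\|\le1 .
$$

Fix such an $S$ of the form $R^TR$, with $R$ rational and invertible, for which $\langle S,\cdot\rangle$ separates the $d$ points of some fiber of $\mathcal A|_{\mathcal D}$. This excludes only finitely many hyperplanes. The image $\mathcal H$ of $\mathcal D$ under $G\mapsto(\mathcal A(G),\langle S,G\rangle)$ is an irreducible hypersurface defined over $\mathbb Q$. Some line meets it in exactly $d$ points, so its degree is at least $d$.

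Let $(C_0,C_1)$ be near $(\mathcal A(G_0),0)$, with $\|C_1\|<1$. The implicit function theorem gives a real $G\in\mathcal D$ near $G_0$ with

$$
\mathcal A(G)=C_0+\tau C_1,\qquad\tau=\langle S,G\rangle .
$$

If $G'\succeq0$ and $\tau'$ satisfy the same equations, then

$$
0\le\langle S',G'-G\rangle=(\tau'-\tau)\bigl(1-\langle y,C_1\rangle\bigr).
$$

So $\tau$ is the least feasible value.

*The Galois group.* The point $(C_0+\tau C_1,\tau)$ lies on $\mathcal H$. As $(C_0,C_1)$ varies, these parametrizations describe an open set of lines. By Lemma 5(a), one of the lines is uniform, and for it $\tau\notin\mathbb F_d$. The change of variable $G\mapsto RGR^T$ puts the problem in the form (8). ∎

### Proof of Theorem 1

The upper bounds follow from Lemma 3. Padding either block of $\hat W$ with zero rows and columns pads its projection in the same way. Hence $w(n,m)$ is nondecreasing in each argument.

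**Case 1: $n=m=1$ (the capped RSOC).** The formula of [2, Theorem 1] uses square roots and a root of a cubic, so $w(1,1)=1$.

**Case 2: $(n,m)\ne(1,1)$ (radicals fail).** Lemma 6 gives $w(1,2)\ge6$. For $(n,m)=(2,1)$, take

$$
\hat W=\begin{pmatrix}0&0&1\\0&-1&1\\1&1&2\end{pmatrix}.
$$

Let $\mu\in(1,2)$ solve $\mu=1+\mu^{-2}+(\mu+1)^{-2}$. Put $v=(\mu^{-1},(\mu+1)^{-1},1)^T$ and $\Lambda=2+v_1+v_2-\mu>0$. Then $v$ is an eigenvector of $\hat W-\Lambda JJ^T$ with eigenvalue $\mu=\|v\|^2$. The other eigenvalues are nonpositive by interlacing. By Lemma 2, the projection is $vv^T$, which has $1/\mu$ as an entry.

The number $\mu$ is a root of

$$
z^5+z^4-z^3-3z^2-2z-1 .
$$

This polynomial is irreducible modulo $2$. Modulo $3$, its irreducible factors are $z^2+1$ and $z^3+z^2+z-1$. Its Galois group is therefore $\mathfrak S_5$, and $w(2,1)\ge5$.

Thus $w(n,m)\ge5$ whenever $(n,m)\ne(1,1)$. This proves the binomial bound for $M\le3$, and Lemma 6 proves it for $M\ge4$.

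**Case 3: $\min(n,m)\ge3840s$ for an integer $s\ge1$ (the quadratic exponent).** Take $p$, $d$ and problem (8) from Lemma 8, and suppose that $w(n,m)<d$. We bring (8) into the form (6).

Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. Let $T$ be the shift with $Te_i=e_{i+1}$ and $Te_p=0$. The equations

$$
G'-TG'T^T-G=0,\qquad G''-TG''T^T-e_1e_p^TG'e_pe_1^T=0
$$

have the unique solution $G'=\sum_{j\ge0}T^jG(T^j)^T$ and $G''=(\operatorname{tr}G)I$. Both matrices are semidefinite when $G$ is. With $L=(I_a\ \ 0)$, the constraint of (8) becomes

$$
\sum_{l=1}^5A_lGB_l^T-LG''L^TC_1=C_0 .
$$

These three equations contain twelve occurrences of a matrix variable. Assign to each occurrence a diagonal block of a semidefinite matrix $H$ of order $12p$. Let $J_i$ select the $i$th block, and impose:

* $J_i^THJ_j=0$ for $i<j$, which makes $H$ block diagonal (66 constraints);
* $(J_i+J_j)^TH(J_i-J_j)=0$ for consecutive occurrences of the same variable, which makes those blocks equal (9 constraints);
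* the three equations themselves, using the fact that for block diagonal $H$,
$$
\sum_iP_iH_{ii}Q_i^T=\Bigl(\sum_iP_iJ_i^T\Bigr)H\Bigl(\sum_iQ_iJ_i^T\Bigr)^T.
$$

This gives 78 constraints of the type in (6), each with $p_i+q_i\le2p$. Lemma 7 therefore needs a capped block of order $12p$ and an uncapped block of order at most $84p+156p=3840s$.

Let $H_{11}$ be an occurrence of $G$, and minimize $\operatorname{tr}H_{11}+\epsilon^2\sum_{i>1}\operatorname{tr}H_{ii}$. For rational $\epsilon>0$, a rational diagonal congruence turns this objective into the trace. By Lemma 7, the optimal value lies in $\mathbb F_d$. It is semialgebraic in $\epsilon$ and tends to the value of (8) as $\epsilon\downarrow0$. Lemma 4 now contradicts Lemma 8. Hence

$$
w(n,m)\ge d\ge2^{2s^2}.
$$

Cases 2 and 3 give the remaining lower bound with $c=2/7680^2$, a constant we have not tried to improve. ∎

## 3 An Application of FISTA to Approximate Projection

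By Theorem 1, a method that projects onto $\mathcal P_{n,m}$ using eigendecompositions of moderate order must do so approximately. The dual problem of Lemma 2, with $E=J$ and $u=1$, is suitable for this. Its gradient is 1-Lipschitz, and a projected gradient step costs two eigendecompositions, of orders $N$ and $m$.

Restarting an accelerated method is a known way to exploit quadratic growth [19]. What the cap provides is an explicit growth constant, with no nondegeneracy assumption.

**Theorem 9.** *Let $\kappa=\|\hat W\|>\epsilon>0$. Apply FISTA with unit steps to $\min_{\Lambda\succeq0}\theta(\Lambda)$, starting from $0$ and restarting every $\lceil5\kappa\rceil$ iterations. After $\lceil2\log_2(\kappa/\epsilon)\rceil$ runs, the matrix $(\hat W-J\Lambda J^T)_+$ is within $\epsilon$ of the projection.*

*Proof.* Let $\Lambda\succeq0$ satisfy $\theta(\Lambda)\le\theta(0)\le\kappa^2/2$. Define $W$ and $S$ from $\Lambda$ as in Lemma 2, and mark optimal quantities by a star. Put $H=\Lambda-\Lambda^*$ and $g=\theta(\Lambda)-\theta(\Lambda^*)$.

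Since $JHJ^T=(S-S^*)-(W-W^*)$, complementarity gives

$$
g=\tfrac12\|W-W^*\|^2+\langle W^*,S\rangle+\langle I-Z^*,\Lambda\rangle. \tag{9}
$$

All three terms are nonnegative. Also $\|W^*\|\le\kappa$, and both $g$ and $\operatorname{tr}\Lambda$ are at most $\kappa^2/2$.

Let $R=(W^*)^{1/2}$, so that $RS^*=0$. Then

$$
\sqrt{\operatorname{tr}(Z^*HZ^*H)}=\|RJHJ^TR\|\le\langle W^*,S\rangle+\kappa\|W-W^*\|\le g+\kappa\sqrt{2g}\le3\kappa\sqrt{g/2}.
$$

Since $(I-Z^*)\Lambda^*=0$, we also have

$$
\operatorname{tr}((I-Z^*)H^2)=\operatorname{tr}((I-Z^*)\Lambda^2)\le\kappa^2g/2 .
$$

Expanding $\operatorname{tr}((I-Z^*)H(I-Z^*)H)\ge0$ now yields

$$
\|H\|^2\le\operatorname{tr}(Z^*HZ^*H)+2\operatorname{tr}((I-Z^*)H^2)\le6\kappa^2g .
$$

By [20, Theorem 4.4], $j$ iterations of FISTA from $\Lambda$ leave a gap of at most $2\|H\|^2/(j+1)^2$. For $j=\lceil5\kappa\rceil$, this is at most $g/2$. Each run therefore halves the gap and ends in the same sublevel set. After $r$ runs, (9) gives $\|W-W^*\|^2\le2^{-r}\kappa^2$. ∎

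## 4 Conclusions and Future Work

Among the sets $\mathcal P_{n,m}$, only the capped RSOC has a projection expressible by radicals. Enlarging either block makes the required degree exponential. Enlarging both in proportion makes it $2^{\Theta(N^2)}$, the order attained by generic semidefinite programs. The obstruction concerns exact formulas only: inputs of moderate norm can be projected to high accuracy with few eigendecompositions.

Some gaps remain. For $n\ge m$, Theorem 1 determines $\log w(n,m)$ within a factor $O(\log N)$. For $1\ll n\ll m$, it places $\log w(n,m)$ between $\Omega(m+n^2)$ and $O(nm)$, and we do not know the correct order. The best dependence on $\|\hat W\|$ in Theorem 9 is also open.
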